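# Simultaneous State and Parameter Estimation for Second-Order Nonlinear Systems: Optimal Noise Exponents under Finite Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concurrent learning observer is developed for second-order Lipschitz systems that are linear in the unknown parameters and operate in a known compact set. The position is measured with noise bounded by $\delta$, and the model error is bounded by $\bar\epsilon$. After $k$ intervals of excitation at a known level $\gamma$, the parameter error is $O\big(\bar\epsilon/\gamma+(\delta/\gamma^2)^{1-2^{-k}}\big)$. For fixed $\gamma$, the observer uses a fixed number of integrators and $O(\log(1/\delta))$ stored bits. The exponent $1-2^{-k}$ is optimal for this class of systems. On one nonsmooth plant with two parameters, it cannot be improved by any deterministic observer with $\delta^{-o(1)}$ bits, or with a fixed number of continuously updated states, even if a finite delay buffer is allowed. With memory polynomial in $1/\delta$, one interval gives the error $O(\bar\epsilon/\gamma+\delta/\gamma^2)$, which is optimal for the class among all causal observers.

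## I. Introduction

Parameter convergence in classical adaptive estimation rests on persistent excitation [1]. Concurrent learning needs excitation only over a finite interval, because informative data are kept in a history stack [2], [3]. When the velocity is not measured, the stack has to be computed from state estimates, and their errors remain in the stored data.

Kamalapurkar [4] addresses this difficulty for second-order systems by purging the stack. Given $\varepsilon>0$, Theorem 1 of [4] gives an ultimate bound $O(\varepsilon+\bar\epsilon)$ on the state and parameter errors, where $\bar\epsilon$ bounds the model error. It requires exact position measurements, large gains, dwell times, and excitation that lasts through two purges. An analysis under measurement noise and process noise is left open there.

Other classes of systems are treated in [5] and [6], again with ultimate boundedness. The bound in [6] explicitly contains the state error at the time of recording. Sliding modes give exact velocity estimates, and hence parameter identification, in the absence of noise [7], [8]. Under noise of size $\delta$, however, a differentiator that uses only an acceleration bound has worst-case error of order at least $\sqrt\delta$ [7], [9]. The discrete-time moving horizon estimator in [10] has error bounds linear in the noise. Its excitation hypothesis is an inequality on pairs of trajectories that already bounds the parameter difference. To my knowledge, the accuracy attainable from a rank condition on the regressor, and the value of each additional purge, have not been determined.

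In this paper, both questions are answered for Lipschitz plants on known compact sets. Consider a fixed excitation level and no model error. After $k$ exciting intervals, the developed observer has

$$\text{parameter error } O\big(\delta^{1-2^{-k}}\big),\qquad \text{state error } O\big(\delta^{1-2^{-k-1}}\big).$$

Thus about $\log_2\log_2(1/\delta)$ intervals give errors $O(\delta)$. The intervals are unknown and of arbitrary length, no dwell time is imposed, and the bounds hold after a finite time. An example shows that a deterministic observer can improve either exponent only with memory polynomial in $1/\delta$. The example is necessarily nonsmooth: if the model has Lipschitz derivatives, one interval and polylogarithmic memory give errors $O(\delta)$.

Several ingredients are borrowed. Integral regression and purging come from [3], [4], observer banks on shrinking grids from [11], and the determinant rule for data selection from barycentric spanners [12]. The lower bound is an adversary argument in the tradition of multipass streaming [13]. For continuous observers it uses a level set theorem from [14].

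Section II formulates the problem. Sections III–V develop the velocity estimator, the parameter estimator, and the purging algorithm. Section VI proves the error bounds, Section VII proves the lower bounds, and Section VIII concludes.

## II. Problem Formulation and Error System

Throughout, $|\cdot|$ denotes the maximum norm and its induced matrix norm. Consider, for $t\ge0$,

$$\dot p=q,\qquad \dot q=f_\theta(x,u)+d,\qquad y=p+v,\qquad f_\theta\triangleq f^o+\Phi\theta, \tag{1}$$

where $x=(p,q)\in\mathbb R^{2n}$. After scaling, the unknown parameter satisfies $\theta\in\Theta\triangleq[-1,1]^r$. The signals $u$ and $y$ are measured, and $u,d,v$ are measurable functions of time with

$$|v(t)|\le\delta,\qquad |d(t)|\le\bar\epsilon,$$

for known $\delta\in(0,1]$ and $\bar\epsilon\in[0,1]$. The model in [4] corresponds to $\Phi=I_n\otimes\sigma^T$, $d=\epsilon(x,u)$, and $v=0$.

The state remains in a known compact box $X$, and the input in a compact set $U$. The known functions $f^o$ and $\Phi$ are locally Lipschitz, and are extended outside $X$ by projecting $x$ onto $X$. Hence there is $L\ge1$ such that $\Phi$ and all $f_\vartheta$, $\vartheta\in\Theta$, are bounded by $L$ and are $L$-Lipschitz in $x$. Unless stated otherwise, $C$ denotes constants that depend only on $n$, $r$, and $L$.

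**Definition 1.** An interval is *$\gamma$-exciting* if, for every $\xi$ with $|\xi|=1$, it contains a subinterval $[s,s']$ of length at most one such that

$$\Big|\int_s^{s'}\Phi(x,u)\,\xi\,dt\Big|\ge\gamma .$$

**Assumption 1.** For a known $\gamma\in(0,1]$ and some $k\ge1$, there are times $0=T_0<T_1<\dots<T_k$ such that each $[T_{j-1},T_j]$ is $\gamma$-exciting.

The rank condition of [4], evaluated on the true state, implies Definition 1. That condition asks that $M$ double integrals

$$G_i=\int_{t_i-\tau_2}^{t_i}\int_{s-\tau_1}^{s}\Phi\,dt\,ds$$

satisfy $\sum_iG_i^TG_i\ge\underline c I$. Then $|G_i\xi|\ge\sqrt{\underline c/(nM)}$ for some $i$. Any $\gamma\le\sqrt{\underline c/(nM)}/(\tau_2\lceil\tau_1\rceil)$ can therefore be used.

Memory is measured as follows.

**Definition 2.** An observer with *buffer* $\ell\in\{0,1,\dots\}$ has memory states $s_0,s_1,\ldots$ in a set $\mathcal M$, with $s_0$ fixed. The state $s_{i+1}$ is a function of $i$, $s_i$, and the data $(u,y)$ on $[i-\ell,i+1)$. The estimates at $t\in[i,i+1)$ are functions of $t$, $s_i$, and the data on $[i-\ell,t]$. The observer is

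- a *$B$-bit observer* if $\mathcal M$ has at most $2^B$ elements;
- *continuous of order $N$* if $\mathcal M=\mathbb R^N$ and $s_{i+1}$ is continuous in $(s_i,u)$, with the supremum norm on $u$.

Computation is not restricted, and the functions may depend on $\delta,\bar\epsilon,\gamma$, and $k$. A forward complete, locally Lipschitz differential equation with $N$ states is continuous of order $N$, whatever its gains.

The results are expressed using $\mu\triangleq\delta/\gamma^2$ and

$$\rho_k(m)\triangleq\min\Big\{1,\ \frac{\bar\epsilon}{\gamma}+\mu+\Big(\frac{\mu}{m}\Big)^{1-2^{-k}}\Big\},\qquad \rho_\infty\triangleq\min\Big\{1,\ \frac{\bar\epsilon}\gamma+\mu\Big\}. \tag{2}$$

The observer is built from copies $\dot{\hat p}=\hat q$, $\dot{\hat q}=f_\vartheta(\hat x,u)$ of the model, with constant $\vartheta\in\Theta$. The error $\tilde x=x-\hat x$ of such a copy satisfies

$$\dot{\tilde p}=\tilde q,\qquad \dot{\tilde q}=f_\theta(x,u)-f_\theta(\hat x,u)+\Phi(\hat x,u)(\theta-\vartheta)+d. \tag{3}$$

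Consequently,

$$|\dot{\tilde x}|\le L|\tilde x|+D,\qquad |\dot{\tilde q}|\le 2L+\bar\epsilon,\qquad D\triangleq L|\theta-\vartheta|+\bar\epsilon. \tag{4}$$

## III. Velocity Estimator Design

The estimator $\mathcal V(a,\vartheta,h)$ has a starting time $a$, a parameter $\vartheta$, and a step $0<h\le1/(8L)$. Let $b\ge0$ be the least integer with $2^{-b}h\le\sqrt{\delta/L}$. The sampling times $t_0<t_1<\cdots$ are

$$a,\quad a+2^{-b}h,\quad a+2^{1-b}h,\ \dots,\ a+h,\quad a+2h,\quad a+3h,\ \dots$$

The steps $h_i=t_i-t_{i-1}$ satisfy $h_i\le h_{i+1}\le2h_i$. The short initial steps remove the initial error by time $a+h$.

The estimator starts from $\hat x(a)=(y(a),0)$ and follows the model between samples. At $t_i$, $i\ge1$, it is reset by

$$\iota_i=\frac{y(t_i)-\hat p(t_i^-)}{h_i},\qquad \hat p(t_i)=y(t_i),\qquad \hat q(t_i)=\hat q(t_i^-)+\iota_i. \tag{5}$$

**Lemma 1.** For all $t\ge a+h$, $\ |\tilde x(t)|\le E\triangleq8(\delta/h+hD)$.

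*Proof.* Since $\tilde p(t_{i-1})=-v(t_{i-1})$, the correction $\iota_i$ differs from the mean of $\tilde q$ over $[t_{i-1},t_i)$ by at most $2\delta/h_i$. Hence

$$|\tilde q(t_i)|\le\frac{2\delta}{h_i}+\frac{h_i}{2}\operatorname*{ess\,sup}_{(t_{i-1},t_i)}|\dot{\tilde q}|. \tag{6}$$

Let $e_i=\delta/h_i+h_iD$, so that $e_i\le2e_{i+1}$. Since $Lh_1\le\delta/h_1$, (4) and (6) give $|\tilde x(t_1)|\le3e_1$.

Suppose that $|\tilde x(t_i)|\le3e_i$, and let $E_i$ be the supremum of $|\tilde x|$ on $[t_i,t_{i+1})$. By (4),

$$E_i\le6e_{i+1}+h_{i+1}(LE_i+D)\le7e_{i+1}+E_i/8,$$

so $E_i\le8e_{i+1}$. Then (6) gives

$$|\tilde q(t_{i+1})|\le\frac{2\delta}{h_{i+1}}+\frac{h_{i+1}D}2+\frac{E_i}{16}\le3e_{i+1}.$$

Also $|\tilde p(t_{i+1})|\le\delta\le e_{i+1}$, which closes the induction. After time $a+h$, every step equals $h$. ∎

## IV. Parameter Estimator Design

A *learner* $\mathcal L(a_0,\vartheta,h)$ starts $\mathcal V(a,\vartheta,h)$ at $a=a_0$, and starts it afresh at every later integer. The interval between consecutive starts is called a *frame*. At each sampling time $t_i\ge a+h$ strictly before the end of the frame, the learner forms

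$$\Psi_i=\int_{a+h}^{t_i}\Phi(\hat x,u)\,dt,\qquad z_i=\sum_{a+h<t_l\le t_i}\iota_l .$$

All entries are rounded toward zero to multiples of $\delta$. Each row $(\psi,\zeta)$ of the rounded pair $(\Psi_i,z_i)$ is a *data point*.

Integration of (3), with the resets included, gives

$$z_i-\Psi_i(\theta-\vartheta)=\tilde q(a+h)-\tilde q(t_i)+\int_{a+h}^{t_i}\big(f_\theta(x,u)-f_\theta(\hat x,u)+d\big)\,dt. \tag{7}$$

The right side has norm at most $3LE+\bar\epsilon$, and rounding adds at most $(2r+1)\delta$. With $K\triangleq24L^2+2r+1$, every data point therefore satisfies

$$|\zeta-\psi(\theta-\vartheta)|\le K\big(\delta/h+\bar\epsilon+h|\theta-\vartheta|\big). \tag{8}$$

Let

$$\lambda\triangleq\frac{\gamma}{16r},\qquad h_*\triangleq\frac{\lambda}{4K}.$$

The learner keeps a history stack $\mathcal H$, initially empty, and a matrix $S$, initially $\lambda I_r$. Both are retained from frame to frame. If some entry of $\psi S^{-1}$ has modulus at least $2$, then $(\psi,\zeta)$ is appended to $\mathcal H$, and $\psi$ replaces the row of $S$ corresponding to the first such entry. Otherwise, the data point is discarded.

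**Definition 3.** Let $|\xi|_{\mathcal H}\triangleq\max_{(\psi,\zeta)\in\mathcal H}|\psi\xi|$. The stack is *full rank* if $|\xi|_{\mathcal H}\ge\lambda|\xi|$ for all $\xi$.

Once the stack is full rank, the learner stops and returns

$$\vartheta^+\in\operatorname*{arg\,min}_{\omega\in\Theta}\ \max_{(\psi,\zeta)\in\mathcal H}|\zeta-\psi(\omega-\vartheta)|. \tag{9}$$

Both the rank test and (9) require only linear programming.

**Lemma 2.** Suppose that $h\le h_*$ and $\delta/h\le h_*$.

(a) The stack never holds more than $r\log_2(L/\lambda)$ points.

(b) If $[a_0,T]$ is $\gamma$-exciting, the learner stops by time $T$.

(c) Whenever the learner stops,

$$|\vartheta^+-\theta|\le\frac{\delta/h+\bar\epsilon+h|\theta-\vartheta|}{2h_*}. \tag{10}$$

*Proof.* (a) Each replacement at least doubles $|\det S|$, which starts at $\lambda^r$. The rows of $S$ have Euclidean norm at most $L$, so $|\det S|\le L^r$ by Hadamard's inequality.

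(b) Suppose the learner has not stopped by time $T$, and fix $|\xi|=1$. A discarded row is a combination of $r$ rows with coefficients of modulus below $2$. Each of those rows is either stored or a row of $\lambda I_r$. Thus every row presented so far satisfies

$$|\psi\xi|\le2r\max\{\lambda,|\xi|_{\mathcal H}\}. \tag{11}$$

The subinterval in Definition 1 has at most one integer in its interior. It therefore has a part $[s_1,s_2]$, contained in one frame, with $|\int_{s_1}^{s_2}\Phi(x,u)\xi\,dt|\ge\gamma/2$. This part has length at least $\gamma/(2L)>2h$.

Let $t_i$ be the first sampling time not less than $\max\{s_1,a+h\}$, and let $t_{i'}$ be the last one before $s_2$. They lie within $h$ of $s_1$ and $s_2$, respectively, so

$$|(\Psi_{i'}-\Psi_i)\xi|\ge\gamma/2-2Lh-LE.$$

Since $D\le3L$, we have $E\le32Lh_*$. Hence some data point satisfies

$$|\psi\xi|\ge\gamma/4-Lh-LE/2-r\delta\ge\gamma/4-Kh_*>\gamma/8=2r\lambda.$$

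By (11), $|\xi|_{\mathcal H}>\lambda$. As $\xi$ was arbitrary, the stack is full rank, a contradiction.

(c) The maximum in (9) is no larger at $\vartheta^+$ than at $\theta$. Thus $|\vartheta^+-\theta|_{\mathcal H}$ is at most twice the right side of (8). Definition 3 and $2K/\lambda=1/(2h_*)$ give (10). ∎

## V. Purging

By (10), a better parameter estimate permits a longer step, and a longer step admits less noise into the next stack. The step is therefore changed at every purge.

Fix an integer $m\ge1$, which determines the memory, and let

$$\mu_*=\frac{\delta}{h_*^2},\qquad \nu=\mu_*+\frac{\bar\epsilon}{h_*},\qquad \Delta_j=\min\Big\{2,\ 16\nu+16\Big(\frac{\mu_*}{m}\Big)^{1-2^{-j}}\Big\}. \tag{12}$$

Let $J$ be the least integer $j\ge0$ with $(\mu_*/m)^{1-2^{-j}}\le2\mu_*$. If $\mu_*\ge1/2$, then $J=0$. Otherwise, $J\le\lceil\log_2\log_2(1/\mu_*)\rceil$ and the sequence $\Delta_j$ is nonincreasing.

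**Algorithm 1.** Set $\hat\theta_0=0$. For $j=0,\dots,J-1$, perform the following *stage*.

1. Divide the cube of radius $\Delta_j$ about $\hat\theta_j$ into $m^r$ equal cubes, and project their centers onto $\Theta$.
2. Start one learner at each resulting point $\vartheta$, with step $h=\min\{h_*,\sqrt{m\delta/\Delta_j}\}$.
3. When all learners have stopped, select one that minimizes $|\vartheta^+-\vartheta|$. Let $\hat\theta_{j+1}$ be its output, rounded toward zero to multiples of $\delta$.
4. Purge all stacks and begin the next stage immediately.

Let $\hat\theta(t)$ and $\Delta(t)$ be the latest $\hat\theta_j$ and the corresponding $\Delta_j$, and let $\tilde\theta=\theta-\hat\theta$. For each integer $i\ge0$, the reported state estimate on $[i+1,i+2)$ is the output of

$$\mathcal V\Big(i,\ \hat\theta(i),\ \frac1{8L}\sqrt{\delta/\Delta(i)}\Big). \tag{13}$$

For $m=1$, there is a single learner and a single stack. The algorithm uses neither $k$ nor the times $T_j$.

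## VI. Stability Analysis

First, $\Delta(t)$ is shown to bound the parameter error at all times, with or without excitation. Each exciting interval is then shown to complete a stage. Finally, the parameter bound is transferred to the state.

**Theorem 1.** Consider the system of Section II under Assumption 1. For every initial state in $X$ and every integer $m\ge1$, Algorithm 1 and (13) give

$$|\tilde\theta(t)|\le C\rho_k(m)\quad(t\ge T_k),\qquad |\tilde x(t)|\le C\sqrt{\delta\rho_k(m)}\quad(t\ge T_k+2). \tag{14}$$

The observer runs at most $Cm^r$ integrators. It is a $B$-bit observer with buffer $1$ and

$$B\le Cm^r\log(2/\gamma)\log(2/\delta).$$

*Proof.* *Step 1: $|\theta-\hat\theta_j|\le\Delta_j$.* This holds for $j=0$. Suppose it holds for some $j<J$ and that stage $j$ ends. Since $\mu_*<1/2$,

$$\delta/h=\max\big\{\delta/h_*,\sqrt{\delta\Delta_j/m}\big\}\le h_*,$$

so Lemma 2 applies. Write (10) as

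$$|\vartheta^+-\theta|\le e+\kappa|\theta-\vartheta|,\qquad e=\frac{\delta/h+\bar\epsilon}{2h_*},\quad \kappa=\frac h{2h_*}\le\frac12 .$$

Some grid point lies within $\Delta_j/m$ of $\theta$, and for it $|\vartheta^+-\vartheta|\le e+\frac32\Delta_j/m$. The selected point obeys the same inequality. For the selected point, therefore,

$$|\theta-\vartheta|\le e+\tfrac32\Delta_j/m+e+\tfrac12|\theta-\vartheta|.$$

It follows that $|\theta-\vartheta|\le4e+3\Delta_j/m$ and $|\vartheta^+-\theta|\le3e+3\kappa\Delta_j/m$. Using $h\Delta_j/m\le\sqrt{\delta\Delta_j/m}$ and adding the rounding error $\delta\le\nu$,

$$|\theta-\hat\theta_{j+1}|\le3\nu+3\sqrt{\mu_*\Delta_j/m}.$$

Since $\mu_*/m\le\nu$, (12) gives

$$\sqrt{\mu_*\Delta_j/m}\le4\nu+4(\mu_*/m)^{1-2^{-j-1}}.$$

The error is also at most $2$, because $\hat\theta_{j+1}\in\Theta$. Hence it is at most $\Delta_{j+1}$.

*Step 2: progress.* By Lemma 2(b) and induction, each stage $j<\min\{k,J\}$ ends by time $T_{j+1}$. Thus $\Delta(t)\le\Delta_{\min\{k,J\}}$ for $t\ge T_k$. Since $h_*=\gamma/(64rK)$,

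$$\Delta_k\le C\rho_k(m),\qquad \Delta_J\le\min\{2,48\nu\}\le C\rho_\infty\le C\rho_k(m).$$

This proves the parameter bound.

*Step 3: the state.* We have $\Delta(i)\ge\max\{\delta,\bar\epsilon\}$. Lemma 1 therefore applies to (13) with $D\le(L+1)\Delta(i)$, and yields

$$|\tilde x(t)|\le66L\sqrt{\delta\Delta(i)},\qquad t\in[i+1,i+2). \tag{15}$$

If $t\ge T_k+2$, then $i\ge T_k$, and the state bound follows.

*Step 4: memory.* The integrators of the learners restart at integer times. At time $i$, the running copy of (13) is determined by the data on $[i-1,i]$ and the values of $j$ and $\hat\theta$ at time $i-1$. It suffices to store these values, their current versions, the stacks, and the matrices $S$.

By (8), the stack entries are multiples of $\delta$ bounded by $C$. They may be clipped to this range without affecting any admissible trajectory. Each row of $S$ is a default row or a stored row. Lemma 2(a) now gives the bound on $B$. ∎

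In the noise-free setting of [4], one may take $\delta=\varepsilon^2$ and $k=m=1$. Then (14) gives $|\tilde\theta|\le C(\varepsilon+\bar\epsilon)/\gamma$ and $|\tilde x|\le C\varepsilon$, in finite time and after one exciting interval.

Knowledge of $\delta$ can be removed by intersecting confidence sets, as in [15].

**Corollary 1.** Let the noise bound $\delta\in[0,1]$ be unknown, and let $i_*\le\infty$. Under the other hypotheses of Theorem 1, the observers designed for the noise levels $2^{-i}$, $0\le i\le i_*$, can be combined so that (14) holds with $\max\{\delta,2^{-i_*}\}$ in place of $\delta$. In particular, without noise, the infinite bank gives $|\tilde\theta(t)|\le C\bar\epsilon/\gamma$ and $\tilde x(t)=0$ for $t\ge T_1+2$.

*Proof.* Each observer supplies a compact box for $\theta$, of radius $\Delta(t)$, and one for $x$, of the radius in (15). The boxes with $2^{-i}\ge\delta$ contain the true values. For $\theta$ and $x$ separately, take the longest initial sequence of boxes with nonempty intersection, and report a point of that intersection. For an infinite sequence, such a point exists by compactness. The point lies in every box with $2^{-i}\ge\delta$, so its error is at most twice the radius of each of them. Since $\rho_k(m)$ at most doubles when $\delta$ doubles, the claim follows. ∎

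For smoother plants, repeated excitation can be replaced by repeated use of one stack. The construction linearizes about a coarse estimate, as in [16].

**Proposition 1.** Let Assumption 1 hold with $k=1$. Suppose that $\partial_xf^o$ and $\partial_x\Phi$ are continuous on $X\times U$ and uniformly Lipschitz in $x$, and let $C$ depend also on their Lipschitz constants. Then an observer with buffer $1$ and $C\log(2/\gamma)\log^{r+1}(2/\delta)$ bits satisfies (14) with $\rho_\infty$ in place of $\rho_1(m)$.

*Proof.* Let $h=c\gamma$, with a small constant $c$ fixed below. It may be assumed that $\rho_\infty\le c^2$, since otherwise $\hat\theta=0$ and $\Delta=2$ suffice in (13). In particular, $\delta\le h^2$.

Use (13) with $\hat\theta=0$ and $\Delta=2$, taking its first copy also on $[0,1)$, and project the output onto $X$. This gives $\bar x$ with $|x-\bar x|\le C\sqrt\delta$ for $t\ge\sqrt\delta$. Replace the model by

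$$\check f_\vartheta(x,t)=f_\vartheta(\bar x,u)+\partial_xf_\vartheta(\bar x,u)\,\Pi(x-\bar x),$$

where $\Pi$ projects each coordinate onto the complex unit disc. This model is affine in $\vartheta$. It is bounded and Lipschitz in $x$, uniformly over complex $\vartheta$ with $|\vartheta|\le2$.

For $t\ge\sqrt\delta$, the plant obeys the new model with a disturbance of size at most $\bar\epsilon+C\delta$. For small $c$, the interval $[\sqrt\delta,T_1]$ is $\gamma/2$-exciting for the new regressor. Sections III and IV thus apply with new constants, and the proofs of Lemma 1 and (7) remain valid for complex $\vartheta$.

Start each frame from $\hat q(a)=\bar q(a)$. In the proof of Lemma 1, every $e_i$ is at most $Ch$, and the error on the first step is at most $Ch$ by (4). Hence $|\hat x-\bar x|\le Ch<1$ throughout, and $\Pi$ is inactive. The estimator is then a linear system with linear resets and coefficients affine in $\vartheta$. Thus $z_i(\vartheta)$ is holomorphic, and by (7) it is bounded by $C$ for $|\vartheta|\le2$. By Cauchy's estimates, it is approximated within $\delta$ on $\Theta$ by a polynomial with $C\log^r(2/\delta)$ coefficients of $C\log(2/\delta)$ bits each.

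Select data points using the rows $\psi$ obtained at $\vartheta=0$, and store these polynomials in place of the numbers $\zeta$. The stack is full rank by time $T_1$. Since $|\Psi_i(\vartheta)-\Psi_i(0)|\le Ch$, (8) holds for every $\vartheta\in\Theta$, with a larger constant that is independent of $c$. The map (9) can now be evaluated from memory at any $\vartheta\in\Theta$. For small $c$, the proof of Lemma 2(c) gives

$$|\vartheta^+-\theta|\le C\rho_\infty+\tfrac12|\vartheta-\theta|.$$

After $\lceil\log_2(2/\delta)\rceil$ iterations and a final rounding, the error is at most $C\rho_\infty$. The state bound follows from (13) and (15). ∎

## VII. A Worst-Case Example

Consider the plant with $n=r=2$, $X=[-1,1]^4$, $U=[-1,1]^7$, and

$$\begin{aligned}\dot q_1&=u_1\theta_1+u_2\theta_2+u_3+d_1,\\ \dot q_2&=u_4\theta_1+u_5\theta_2+u_6+u_7|q_1|+d_2.\end{aligned} \tag{16}$$

One parameter can drive a vibration of $q_1$ that is hidden by the position noise. Through $|q_1|$, the vibration biases the measurement of the other parameter. The bias is a function of the first parameter, and an observer with little memory cannot retain that function.

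**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le1/8$, $0<\delta\le1$, $0\le\bar\epsilon\le1$, and $k\ge1$. For every deterministic causal observer of (16),

$$\sup\,\limsup_{t\to\infty}|\tilde\theta(t)|\ge c\rho,\qquad \sup\,\limsup_{t\to\infty}|\tilde q(t)|\ge c\sqrt{\delta\rho},$$

where the suprema are over the trajectories allowed by Section II and Assumption 1, and

(a) $\rho=\rho_\infty$ for an arbitrary observer;

(b) $\rho=\rho_k(k^6B^4)$ for a $B$-bit observer, with integer $B\ge1$;

(c) $\rho=\rho_k(N^4)$ for a continuous observer of order $N\ge1$.

In (b) and (c), the buffer may have any finite length $\ell$.

The trajectories are assembled from *phases* of length $4+\ell$, with $\ell=0$ in case (a). A phase begins and ends at $x=0$, and has $u=0$ during its last $\ell$ time units. It keeps $x\in X$ and $|p|\le\delta$, so the noise $v=-p$ gives $y\equiv0$. Unless stated otherwise, $d=0$.

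A phase *excites* the coordinate $\beta\in\{\theta_1,\theta_2\}$ if, during its first two time units, the coefficient of $\beta$ in $\dot q_2$ is $\gamma$ and that of the other parameter is zero. If phases $0,\dots,k$ excite the two coordinates alternately, Assumption 1 holds. Indeed, for $j\ge1$ one can place $T_j$ one time unit after the start of phase $j$.

A *silent phase* applies $\dot q_1=0$ and $\dot q_2=\gamma(\beta-\beta_0)$ for two time units. It excites $\beta$, and it leaves $x\equiv0$ when $\beta=\beta_0$. The other phases are supplied by the next lemma.

**Lemma 3.** Let $\alpha$ and $\beta$ be coordinates of $\theta$, possibly the same one. Let $I\subset[0,1]$ be a closed interval of length $\eta$, and let

$$g(s)=g_0+\sum_{l=1}^Pa_l|s-b_l|,\qquad |g_0|\le1,\quad b_l\in I.$$

Suppose that $\tau>0$ satisfies

$$\eta\tau^2\le\delta,\qquad P^2\tau\le1,\qquad 8\gamma P|a_l|\le\tau\ \text{ for all } l. \tag{17}$$

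Then a single input produces a phase exciting $\beta$ for all $\theta$ with $\alpha\in I$ and $\beta=g(\alpha)$. This input is continuous in $(g_0,a_1,\dots,a_P)$ in the supremum norm.

*Proof.* On a slot of length $\tau$, let $w$ equal $1,-1,-1,1$ on the four quarters. In a slot of type $l$, choose $u\in U$ so that

$$\dot q_1=w(t)(\alpha-b_l),\qquad \dot q_2=\gamma(\beta-g_0)-\frac{8\gamma Pa_l}{\tau}|q_1|.$$

Starting from zero, $(p_1,q_1)$ returns to zero at the end of the slot. Moreover, $|q_1|$ is symmetric about the midpoint of the slot, and

$$|p_1|\le\frac{\eta\tau^2}{16},\qquad |q_1|\le\frac{\eta\tau}4,\qquad \int|q_1|\,dt=\frac{\tau^2}8|\alpha-b_l|.$$

Apply the slots in the order $1,\dots,P,P,\dots,1$. Over the first half of this period, $\dot q_2$ has integral $P\tau\gamma(\beta-g(\alpha))=0$. Since $\dot q_2$ is even about the midpoint of the period, $q_2$ is odd about it. Hence $(p_2,q_2)$ also returns to zero.

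The second term of $\dot q_2$ has modulus at most $\eta\tau/4$, and the first term cancels its mean. Thus $|\dot q_2|\le\eta\tau/2$, which gives

$$|q_2|\le P\eta\tau^2/2\le1,\qquad |p_2|\le P^2\eta\tau^3/4\le\delta.$$

The period has length $2P\tau\le2$. Repeat it until the elapsed time lies in $[2,4)$, and then set $u=0$. ∎

*Proof of Theorem 2.* *Step 1: reduction to two trajectories.* Call two trajectories *twins at distance $\eta$* if

- each consists of $k+1$ alternating phases;
- their parameters differ in only one coordinate $\alpha$, by $\eta$;
- they produce the same data, or the same final memory state.

In the latter case the final buffer contents also agree, since both are zero.

Let $\alpha_0$ be one of the two values of $\alpha$. Continue both trajectories forever with $\dot q_1=w(t)(\alpha-\alpha_0)$ and $\dot q_2=0$, on slots of length $\tau=\min\{1,\sqrt{\delta/\eta}\}$. Then $y\equiv0$ remains admissible, so the future estimates coincide. The velocities differ by $\eta\tau/4$ at some time in every slot. The two suprema are therefore at least

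$$\eta/2\quad\text{and}\quad\min\{\eta,\sqrt{\delta\eta}\}/8.$$

Since $\rho\ge\delta$, it suffices to find twins at a distance of at least an absolute constant times $\rho$.

*Step 2: proof of (a).* Consider the parameters $(0,0)$ and $(\eta,0)$. For $\eta=\min\{1,\bar\epsilon/\gamma\}$, use silent phases with $\beta_0=0$ and the disturbance $d_2=-u_4\theta_1$. Both trajectories vanish identically.

For $\eta=\min\{1,\mu/64\}$, excite $\theta_2$ by silent phases. Excite $\theta_1$ by Lemma 3 with $\alpha=\beta=\theta_1$, $I=[0,\eta]$, $g(s)=|s|$, and $\tau=8\gamma$. The data again coincide. The larger of the two distances is at least $\rho_\infty/128$.

*Step 3: staircase phases.* In case (b), let $M=2kB$ and let $Q$ be the power of two in $[4kM,8kM)$. In case (c), let $M=N+1$ and let $Q$ be the power of two in $[2M,4M)$. Set

$$R=8MQ,\qquad \Lambda=\Big(\frac\mu{4R^2}\Big)^{1-2^{-k}}.$$

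Then $4R^2\le2^{18}k^6B^4$ in (b), and $4R^2\le2^{16}N^4$ in (c). By Step 2, it remains only to find twins at distance at least $\Lambda/4$ when $\Lambda>\mu$. In that case $\mu<1$.

Let $\eta_0=1$, and let $\eta_{j+1}$ be the largest power of two not exceeding $\sqrt{\mu\eta_j}/R$. By induction,

$$\eta_j\ge\Big(\frac\mu{4R^2}\Big)^{1-2^{-j}}\ge\Lambda>\mu,\qquad j\le k.$$

For $j<k$, the inequalities $\mu<\eta_{j+1}\le\sqrt{\mu\eta_j}/R$ give $\eta_j>R^2\mu$. Hence

$$\tau_j\triangleq\sqrt{\delta/\eta_j}<1/R,\qquad \eta_{j+1}\le\eta_j/R^2\le\eta_j/Q. \tag{18}$$

Let $I,W\subset[0,1]$ be dyadic intervals of lengths $\eta_j$ and $\eta_{j+1}$. Divide $I$ into $Q$ equal cells. Choose $M$ pairwise nonadjacent cells $I_1<\dots<I_M$, and denote the endpoints of $I_i$ by $b_i^-<b_i^+$. For $\mathbf c\in W^M$, define

$$g_{\mathbf c}(s)=\frac{c_1+c_M}2+\sum_{i=1}^{M-1}\frac{c_{i+1}-c_i}{2(b_{i+1}^--b_i^+)}\Big(|s-b_i^+|-|s-b_{i+1}^-|\Big).$$

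Then $g_{\mathbf c}=c_i$ on $I_i$. There are $P\le2M$ absolute value terms, with coefficients of modulus at most $Q\eta_{j+1}/(2\eta_j)$. Therefore,

$$8\gamma P|a_l|\le\gamma R\,\eta_{j+1}/\eta_j\le\tau_j,\qquad P^2\tau_j\le R\tau_j<1.$$

Thus (17) holds with $\tau=\tau_j$. Lemma 3 gives an input $u_{\mathbf c}$, continuous in $\mathbf c$, which produces a phase exciting $\beta$ whenever

$$\alpha\in I_i\ \text{ and }\ \beta=c_i\quad\text{for some } i. \tag{19}$$

*Step 4: proof of (b).* Restrict both parameters to the lattice $(\eta_k/4)\mathbb Z\cap[0,1)$. The *density* of a set in a half-open dyadic interval is the fraction of the lattice points of that interval that belong to the set. Before phase $j$, let $\beta$ denote the coordinate to be excited and $\alpha$ the other one. The following statement is proved by induction for $0\le j\le k$.

> There are a memory state $s$ and sets $A,A'$ such that every $(\alpha,\beta)\in A\times A'$ has a trajectory of $j$ alternating phases that leads to $s$. Each of $A,A'$ has density at least $\varrho_j=1-j/(2k)$ in some dyadic interval of length $\eta_j$.

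The trajectory and its input may depend on the parameter. For $j=0$, take both sets to be the whole lattice.

Suppose the statement holds for some $j<k$, and let $I$ be the interval associated with $A$. By averaging, $A'$ has density at least $\varrho_j$ in a dyadic interval $W$ of length $\eta_{j+1}$.

Order the $Q$ cells of $I$ by the density of $A$. If the $2M$-th largest density is $\varrho'$, then $\varrho_j\le2M/Q+\varrho'$, so $\varrho'\ge\varrho_{j+1}$. Take every second one of the $2M$ densest cells, from left to right. This gives nonadjacent cells $I_1,\dots,I_M$, in each of which $A$ has density at least $\varrho_{j+1}$.

For each $\mathbf c\in(A'\cap W)^M$, feed $(u_{\mathbf c},0)$ to the observer, starting from $s$. Some final memory state $s'$ is produced by a set $Z$ containing at least a fraction $2^{-B}$ of these vectors. Since $Z$ lies in the product of its coordinate projections, some projection $Z_i$ contains at least a fraction

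$$2^{-B/M}\ge1-\frac1{2k}$$

of $A'\cap W$. Hence $Z_i$ has density at least $\varrho_{j+1}$ in $W$.

Let $\alpha\in A\cap I_i$ and $\beta\in Z_i$, and choose $\mathbf c\in Z$ with $c_i=\beta$. By (19), the trajectory that leads to $s$ can be continued with $u_{\mathbf c}$, and it then leads to $s'$. By (18) and averaging, $A\cap I_i$ has density at least $\varrho_{j+1}$ in a dyadic interval of length $\eta_{j+1}$. After the roles of the coordinates are exchanged, the sets $Z_i$ and $A\cap I_i$ complete the induction.

For $j=k$, the set $A$ contains two points at distance at least $\eta_k/4\ge\Lambda/4$. Fix any $\beta_0\in A'$ and append a silent phase. This gives the required twins.

*Step 5: proof of (c).* Theorem B of [14] states that every continuous map $[0,1]^{N+1}\to\mathbb R^N$ has a level set containing a connected set that meets two opposite faces of the cube. One coordinate projection of that level set is then all of $[0,1]$.

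Repeat Step 4 with $A$ and $A'$ entire closed dyadic intervals of length $\eta_j$. Choose any closed dyadic $W\subset A'$ of length $\eta_{j+1}$, and any $M$ nonadjacent closed cells of $A$. The final memory state is a continuous function of $\mathbf c\in W^{N+1}$. Hence some level set $Z$ has a projection $Z_i=W$. The induction continues with $W$ and a dyadic subinterval of $I_i$ of length $\eta_{j+1}$. It ends with twins at distance $\eta_k\ge\Lambda$. ∎

**Corollary 2.** Consider (16) with $\bar\epsilon=0$, fix $k$ and $\gamma\le1/8$, and let $\delta\to0$. Constants may depend on $k$ and $\gamma$.

(a) Among $B$-bit observers with a finite buffer and $C\log(1/\delta)\le B\le\delta^{-o(1)}$, the optimal worst-case ultimate errors are $\delta^{1-2^{-k}+o(1)}$ for the parameter and $\delta^{1-2^{-k-1}+o(1)}$ for the state.

(b) Errors $O(\delta)$ require $B\ge c\,\delta^{-1/(4(2^k-1))}$, and are attained with $B\le C\delta^{-2/(2^k-1)}\log(1/\delta)$.

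*Proof.* The upper bounds follow from Theorem 1 with $m=1$ and $m=\lceil\delta^{-1/(2^k-1)}\rceil$, respectively. The lower bounds follow from Theorem 2(b). ∎

For any plant of Section II, the choice $m=\lceil1/\mu\rceil$ gives $\rho_1(m)\le2\rho_\infty$. With one exciting interval, Algorithm 1 then matches Theorem 2(a) up to constants, jointly in $\delta$, $\bar\epsilon$, and $\gamma$.

## VIII. Conclusion

An output-feedback concurrent learning observer has been developed, with finite-time error bounds under bounded measurement noise and model error. Each purge halves the gap between the noise exponent and one. Over the class of Lipschitz plants, no deterministic observer with subpolynomial memory achieves a better exponent, while polynomial memory attains the best possible order of accuracy from one exciting interval.

The memory needed for errors $O(\delta)$ after $k$ intervals is determined here only up to a constant factor in its exponent. The exact memory exponent, and the corresponding laws for higher-order systems, remain open.
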